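# Estimation with Deep Step Networks under a Margin Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study regression with bounded responses when the target is a unit step network with $L$ hidden layers and unlimited width. Past the first layer, incoming weights have absolute sum at most one, and the input $g$ of each unit in layer $\ell+1$ satisfies $P(|g|\le t)\le (Kt)^{\alpha_\ell}$. For fixed $L$ and $\alpha_\ell$, we find the minimax mean squared error under the worst design, jointly in the sample size $N$, the dimension $d\ge C\ln N$ and the constant $K$, up to powers of $\ln N$. The one-layer exponent $1/2$ persists exactly when $\sum_\ell 1/\alpha_\ell\le 1/2$. When every $\alpha_\ell=1$, the exponent is $1/3$ for two hidden layers, and each further layer halves it. Penalized least squares attains these rates adaptively. For the uniform design on a cube of fixed dimension, with $L\ge2$ and $\alpha_1\le1$, we find the exact exponents of both the risk and the necessary network size.

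## I. Introduction

Let $(X_i,Y_i)_{i=1}^N$ be independent copies of $(X,Y)$, where $X$ has distribution $P$ on $\mathbb R^d$ and $|Y|\le1$. The target is $f^*(x)=E[Y|X=x]$. Norms are taken with respect to $P$, and target functions equal almost everywhere are identified. Write $\phi(z)=1_{\{z>0\}}$. For a class $\mathcal U$ of indicator functions, let $\overline{\rm co}\,\mathcal U$ be the $\mathcal L_2(P)$ closure of the finite sums $\sum c_iu_i$ with $u_i\in\mathcal U$ and $\sum|c_i|\le1$.

The first-layer units form the class $\mathcal U_1=\{\phi(w\cdot x-b):w\in\mathbb R^d,\ b\in\mathbb R\}$. Given $K\ge5$ and positive numbers $\alpha_1,\dots,\alpha_{L-1}$, let $\mathcal U_{\ell+1}$ consist of all $\phi(g)$ with $g\in\overline{\rm co}\,\mathcal U_\ell$ and

$$P(|g|\le t)\le (Kt)^{\alpha_\ell}\quad\text{for all }t>0. \tag{1}$$

Our target class is

$$\mathcal F_L=\overline{\rm co}\,\mathcal U_L. \tag{2}$$

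Taking $g=(2u-1)/3$ shows that $\mathcal U_\ell\subset\mathcal U_{\ell+1}$.

Condition (1) is a margin condition of the type in [15], imposed on hidden units. It holds with $\alpha_\ell=1$ if $g(X)$ has a density bounded by $K/2$. Some such condition is needed because $\phi$ ignores scale. Without it, $\mathcal F_2$ would contain every function bounded by one.

With one hidden layer, the mean squared error is at most of order $(d\ln N/N)^{1/2}$ [2], [5], [13]. Cheang and Barron [5] obtained $d^{3/2}(\ln N/N)^{1/4}$ with two hidden layers for convex combinations of ellipsoids. Their approximation [6] rests on two facts: an ellipsoid is a level set of a one-layer function of bounded variation, and a thin shell around it has small probability. The class $\mathcal F_2$ isolates these properties. This raises the question whether a second step layer really lowers the exponent, and what further layers do. For ReLU networks, Barron and Klusowski [3] obtain the exponent $1/2$ at every depth.

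The closest later results concern a single decision region. Petersen and Voigtlaender [19] found an optimal exponent tending to $1/3$ for regions whose boundary is locally the graph of a Barron function. García and Petersen [8] obtained faster upper bounds under a geometric margin condition. Margin bounds for votes and for votes of votes appear in [20] and [17], and the capacity of one layer of votes is studied in [1], [7]. Kong *et al.* [12] treat deep step networks of given size and Hölder targets. Here we give upper and lower bounds with matching exponents at every depth, with no restriction on width.

## II. Main Results

### A. Summary

Define

$$a_1=0,\qquad \rho_\ell=1+\max\{1,a_\ell\},\qquad a_{\ell+1}=a_\ell+\frac{\rho_\ell}{\alpha_\ell},\qquad A_\ell=K^{\rho_1+\dots+\rho_{\ell-1}}. \tag{3}$$

Write $\rho=\rho_L$ and $A=A_L$. Let $\nu=2$ if $a_\ell=1$ for some $\ell\le L$, and $\nu=0$ otherwise. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $L$ and the $\alpha_\ell$.

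Let $R_N(P)=\inf_{\hat f}\sup E\|\hat f-f^*\|_2^2$, where the supremum is over laws with design $P$, $|Y|\le1$ and $f^*\in\mathcal F_L$.

**Theorem 1.** Let $P$ be arbitrary, $N\ge2$, and $\epsilon_N=\big(dA(\ln N)^{1+\nu}/N\big)^{1/\rho}$. The following hold for the two estimators of Section II-B, neither of which uses $P$, $L$, $K$ or the $\alpha_\ell$.

i. If $f^*\in\mathcal F_L$, the penalized least squares estimator satisfies $E\|\hat f-f^*\|_2^2\le C\epsilon_N$.

ii. For any $f^*$, the mixture estimator has expected regret
$$E\|\bar f-f^*\|_2^2-\inf_{f\in\mathcal F_L}\|f-f^*\|_2^2\le C\epsilon_N.$$

**Theorem 2.** There is a constant $C$ such that, for each $N\ge C$, $d\ge C\ln N$ and $K\ge5$, some distribution $P$ on $[0,1]^d$ satisfies

$$R_N(P)\ge(\ln N)^{-C}\min\{1,dA/N\}^{1/\rho}.$$

The recursion has two regimes. We have $\rho=2$ exactly when $\sum_{\ell<L}1/\alpha_\ell\le1/2$. Once $a_\ell\ge1$, we have $\rho_{\ell+1}=(1+1/\alpha_\ell)\rho_\ell$. In particular, when all $\alpha_\ell=1$, the rates in $N$ for $L=1,2,3,4,\dots$ are

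$$N^{-1/2},\quad N^{-1/3},\quad N^{-1/6},\quad N^{-1/12},\ \dots$$

The loss with depth also occurs for the uniform design, even in one dimension.

**Theorem 3.** Let $P$ be uniform on $[0,1]^d$, $L\ge2$ and $\alpha_1\le1$. Put

$$\rho_*=\Big(1+\frac{2d}{(d+1)\alpha_1}\Big)\prod_{\ell=2}^{L-1}\Big(1+\frac1{\alpha_\ell}\Big).$$

Let $\nu_*=2$ if $d=\alpha_1=1$, and $\nu_*=0$ otherwise. Here the constants may also depend on $d$ and $K$.

i. For $N\ge2$,
$$cN^{-1/\rho_*}\le R_N(P)\le C\big((\ln N)^{1+\nu_*}/N\big)^{1/\rho_*},$$
and the same penalized least squares estimator attains the upper bound.

ii. For small $\delta$, every $f\in\mathcal F_L$ is within squared error $\delta$ of a step network with $L$ hidden layers and size at most $C\delta^{1-\rho_*}\ln^{\nu_*}(1/\delta)$. Some $f\in\mathcal F_L$ requires size at least $c\,\delta^{1-\rho_*}/\ln(1/\delta)$, whatever the depth and weights of the approximating step network.

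### B. A Risk Bound

A *step network* is a finite acyclic graph. Each hidden unit applies $\phi$ to an affine function of $x$ and of the units that feed it, and the output is a linear combination of hidden units. Its *size* is the number of edges leaving hidden units. Units with no outgoing edge are deleted. Let $\mathcal M_T$ consist of the networks of size at most $T$, with output clipped to $[-1,1]$.

For $T\le N$, on any $n\le2N$ points, the covering number of $\mathcal M_T$ in the average $l_1$ distance satisfies

$$\ln\mathcal N\big(1/(40N),\mathcal M_T\big)\le C_1Td\ln N, \tag{4}$$

with $C_1$ absolute. Indeed, there are $e^{O(T\ln 2T)}$ graphs. Given its inputs, a unit with $k$ inputs has at most $(n+1)^{k+1}$ output patterns. Hence the hidden units together have at most $(n+1)^{(d+2)T}$ patterns. For each pattern, the clipped outputs have pseudo-dimension at most $T$, so they have an $\epsilon$-cover of size $e(T+1)(4e/\epsilon)^T$ by [11].

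Set ${\rm pen}(T)=\lambda Td\ln N/N$ for a large absolute constant $\lambda$. Let $\hat f$ minimize

$$\frac1N\sum_{i=1}^N(Y_i-f(X_i))^2+{\rm pen}(T)$$

over $1\le T\le N$ and $f\in\mathcal M_T$, to within $1/N$. The next lemma uses standard arguments. Its first inequality is a resolvability bound as in [5].

**Lemma 1.** There is also an estimator $\bar f$ such that, for all $T\le N$ and $f\in\mathcal M_T$,

$$E\|\hat f-f^*\|_2^2\le2\|f-f^*\|_2^2+\frac{CTd\ln N}N, \tag{5}$$

$$E\|\bar f-f^*\|_2^2\le\|f-f^*\|_2^2+\frac{CTd\ln N}N. \tag{6}$$

*Proof.* Let $r(f)=\|f-f^*\|_2^2$, and let $\hat r(f)$ be the empirical squared error of $f$ minus that of $f^*$. The inequality of Lee, Bartlett and Williamson, in the form [10, Theorem 11.4], gives for $s>0$

$$\Pr\{\exists f\in\mathcal M_T:\ r(f)\ge2\hat r(f)+s+1/N\}\le14\,\mathcal N\big(1/(40N),\mathcal M_T\big)e^{-sN/2568},$$

where the covering number is maximized over samples of size $N$. Take $s=2\,{\rm pen}(T)+z$, sum over $T$ using (4), and integrate over $z>0$. This gives

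$$E\sup_{T,f}\{r(f)-2\hat r(f)-2\,{\rm pen}(T)\}\le C/N.$$

Now (5) follows from the definition of $\hat f$ and $E\hat r(f)=r(f)$.

For (6) we use the progressive mixture method of Barron, Catoni and Yang. To predict at $x$, choose for each $T\le N$ a $[-1,1]$-valued cover $G_T$ as in (4), depending only on the multiset $\{X_1,\dots,X_N,x\}$. Give $g\in G_T$ the weight $\pi(g)=2^{-T}/|G_T|$. Let $h_k$ be the average of all these functions with weights proportional to

$$\pi(g)\exp\Big\{-\frac18\sum_{i\le k}(Y_i-g(X_i))^2\Big\}.$$

Put $\bar f(x)=\sum_{k=0}^Nh_k(x)/(N+1)$.

Let $(X_{N+1},Y_{N+1})$ be a new observation and take $x=X_{N+1}$. Since $e^{-z^2/8}$ is concave on $[-2,2]$, Jensen's inequality bounds the ratio of successive normalizing sums by $\exp\{-(Y_{k+1}-h_k(X_{k+1}))^2/8\}$. Multiplying these ratios gives, for every $g$,

$$\sum_{k=0}^N(Y_{k+1}-h_k(X_{k+1}))^2\le\sum_{i=1}^{N+1}(Y_i-g(X_i))^2+8\ln\frac1{\pi(g)}.$$

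Exchanging observations $k+1$ and $N+1$ leaves $h_k$ unchanged. By convexity, the left side therefore has expectation at least $(N+1)E(Y-\bar f(X))^2$. Choosing $g\in G_T$ nearest to $f$ gives (6). ∎

### C. Approximation by Finite Networks

A *tree* of depth one is an element of $\mathcal U_1$ and has size one. A tree of depth $\ell+1$ is $\phi$ applied to a linear combination of trees of depth $\ell$, and its size is one plus their total size. A linear combination of trees of depth $L$ is a step network with $L$ hidden layers.

We approximate a mixture by many coarse trees and a few fine corrections. This refinement of Maurey's sampling argument is known from the entropy of convex hulls [4] and from multilevel Monte Carlo [9]. To pass through a step we need to keep three kinds of error separate.

**Lemma 2.** Let $0<\eta'\le\eta\le1$, $a\ge0$ and $J=\lceil\log_2(\eta/\eta')\rceil$. Suppose that for each $\delta\in[\eta'/2,\eta]$, each $u\in\mathcal U_\ell$ agrees, outside a set of probability at most $\delta$, with a tree of depth $\ell$ and size at most $W\delta^{-a}$. Let $g\in\overline{\rm co}\,\mathcal U_\ell$, let $m\ge1$ be an integer, and let $v>0$. Then there is a random linear combination $\tilde g=g+e_0+e_1+e_2$ of such trees with these properties:

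- $e_0(x)$ is a centered average of $m$ independent variables with values in $[-1,1]$;
- $e_1$ is centered, independent of $e_0$, and $E\|e_1\|_2^2\le v$;
- $e_2$ is deterministic, $\|e_2\|_1\le2\eta'$, and $|g+e_2|\le1$.

With $\Gamma=J^2$ if $a=1$ and $\Gamma=1$ otherwise, the total size is at most

$$C_aW\Big\{m\eta^{-a}+J+\eta'^{-a}+\Gamma\,\frac{\eta^{1-a}+\eta'^{\,1-a}}v\Big\}. \tag{7}$$

*Proof.* Choose a finite combination within $\eta'$ of $g$ in $\mathcal L_1$. Write it as $E[\varepsilon u]$ for a random pair $(\varepsilon,u)\in\{-1,0,1\}\times\mathcal U_\ell$. For $0\le j\le J$, let $\delta_j=2^{-j}\eta$, and let $u^{(j)}$ be the tree for $u$ at accuracy $\delta_j$. Put

$$S=\sum_{j=1}^J\delta_j^{(1-a)/2},\qquad m_j=\big\lceil3S\delta_j^{(1+a)/2}/v\big\rceil.$$

Using independent draws throughout, average $m$ copies of $\varepsilon u^{(0)}$. For each $1\le j\le J$, add the average of $m_j$ copies of $\varepsilon(u^{(j)}-u^{(j-1)})$. The sum is $\tilde g$.

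Let $e_0$ and $e_1$ be the deviations from their means of the first average and of the sum of the others. Then $e_2=E[\varepsilon u^{(J)}]-g$ has the stated properties. Since $\|u^{(j)}-u^{(j-1)}\|_2^2\le3\delta_j$, we have $E\|e_1\|_2^2\le\sum_j3\delta_j/m_j\le v$. The size is at most

$$W\Big\{m\eta^{-a}+2\sum_{j=1}^J\delta_j^{-a}+6S^2/v\Big\}.$$

Summing the geometric series gives (7). ∎

**Lemma 3.** For $\ell\le L$ and $0<\delta\le1$, each $u\in\mathcal U_\ell$ agrees, outside a set of probability at most $\delta$, with a tree of depth $\ell$ and size at most

$$CA_\ell\,\delta^{-a_\ell}\ln^{\nu_\ell}(K/\delta).$$

Here $\nu_\ell=2$ if $a_k=1$ for some $k<\ell$, and $\nu_\ell=0$ otherwise.

*Proof.* The case $\ell=1$ is immediate. Assume the claim for $\ell$, and take $\phi(g)\in\mathcal U_{\ell+1}$ with $g$ as in (1). Set $t=\delta^{1/\alpha_\ell}/K$, so that $P(|g|\le t)\le\delta$. Apply Lemma 2 with

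$$\eta=\delta,\qquad\eta'=\delta t,\qquad m=\lceil t^{-2}\rceil,\qquad v=\delta t^2.$$

If $\phi(\tilde g)\ne\phi(g)$, then $|\tilde g-g|\ge|g|$. So the probability of disagreement, over both $X$ and the draws, is at most

$$\delta+\Pr\{|e_0|\ge|g|/3\}+\Pr\{|e_1|>t/3\}+P(|e_2|>t/3).$$

The last two terms are at most $9\delta$ and $6\delta$. By Hoeffding's inequality and (1), the second is at most

$$2Ee^{-mg(X)^2/18}\le2\int_0^\infty e^{-y}\big(Kt\sqrt{18y}\big)^{\alpha_\ell}dy=C\delta.$$

Thus some realization has disagreement at most $C\delta$. Since $J\le1/t$, the size bound (7) is at most

$$CW\Gamma\delta^{-a_\ell}\big(t^{-2}+t^{-1-a_\ell}\big)\le CW\Gamma K^{\rho_\ell}\delta^{-a_{\ell+1}}. \tag{8}$$

We may take $W=CA_\ell\ln^{\nu_\ell}(K/\delta)$, and $J\le C\ln(K/\delta)$. The $a_\ell$ increase strictly, so the case $\Gamma=J^2$ occurs in at most one layer. Replacing $\delta$ by $\delta/C$ completes the induction. ∎

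*Proof of Theorem 1.* Let $f\in\mathcal F_L$ and $0<\delta\le1$. Apply Lemmas 2 and 3 to $f$ with $\eta=1$, $\eta'=v=\delta$ and $m=\lceil1/\delta\rceil$. The resulting network $\tilde f$ has size

$$T\le CA\,\delta^{1-\rho}\ln^\nu(K/\delta). \tag{9}$$

For any $h$ with $|h|\le1$,

$$E\|\tilde f-h\|_2^2\le\|f+e_2-h\|_2^2+1/m+v\le\|f-h\|_2^2+10\delta. \tag{10}$$

Take $h=f^*$ and fix a realization satisfying this bound. Clipping does not increase its error.

We may assume that $\epsilon_N$ is below a small constant, since risk and regret are at most 4. Take $\delta=\epsilon_N$. Then $\delta\ge c/N$, and $K\le CN$ when $L\ge2$, so (9) gives $T\le C\delta N/(d\ln N)\le N$. Part i follows from (5) with $f=f^*$. Part ii follows from (6) on taking the infimum over $f$. ∎

### D. Remark

Let $P$ be uniform on a convex body containing $x_0$, and let $q(x)=\sum_{i=1}^d(w_i\cdot(x-x_0))^2$. The ellipsoid $\{q<1\}$ has indicator $\phi(g)$, where

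$$g=\frac1{4d+1}\Big(1-\sum_{i=1}^d\min\{(w_i\cdot(x-x_0))^2,2\}\Big).$$

Since $\min\{s^2,2\}=\int_0^2[\phi(s-\sqrt y)+\phi(-s-\sqrt y)]\,dy$, we have $g\in\overline{\rm co}\,\mathcal U_1$. For $\tau<1$, the event $(4d+1)|g|\le\tau$ is the shell $|q-1|\le\tau$. Contracting towards $x_0$ by the factor $\sqrt{(1-\tau)/(1+\tau)}\ge1-\tau$ shows that this shell has probability at most $1-(1-\tau)^d\le d\tau$.

Hence these ellipsoids belong to $\mathcal U_2$ with $\alpha_1=1$ and $K=5d^2$. For their convex combinations Theorem 1 gives $C(d^5\ln N/N)^{1/3}$, compared with order $(d^6\ln N/N)^{1/4}$ in [5]. At fixed $d$, the construction there uses about $1/\delta$ outer units, each with $1/\delta^2$ inputs, whereas (9) needs only order $1/\delta^2$ units in all. Our lower bounds concern the whole of $\mathcal F_2$. Ellipsoids alone form a much smaller class, for which we do not claim that $1/3$ is optimal.

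### E. Adding a Hidden Layer

We now show that both terms in (8) are unavoidable. This section produces $t^{-1-a_\ell}$ by joining units supported on thin slabs. Section II-F produces $t^{-2}$.

From now on the first coordinate of $X$ is uniform on $[0,1]$. A *slab of width* $\eta$ is a set $\{x:x_1\in I\}$, where $I\subset[0,1]$ is an interval of length $\eta$.

**Lemma 4.** Let $S$ be a slab and $h\in\overline{\rm co}\,\mathcal U_\ell$. If $P(S\cap\{|h|\le t\})\le(Kt/5)^{\alpha_\ell}$ for all $t>0$, then $1_S\phi(h)\in\mathcal U_{\ell+1}$.

*Proof.* The function $1_{S^c}$ is a sum of two half-space indicators, so $g=(h-2\cdot1_{S^c})/5$ lies in $\overline{\rm co}\,\mathcal U_\ell$. Outside $S$ we have $g\le-1/5$. Thus $\phi(g)=1_S\phi(h)$, and (1) holds for $t<1/5$ by hypothesis. It holds for $t\ge1/5$ because $K\ge5$. ∎

Fix $\omega\in(0,1]$. Say that layer $\ell$ *shatters $m$ cells at width* $\eta$ if every slab of width $\eta$ contains $m$ disjoint sets, each of probability $\omega\eta/m$, such that every union of them has its indicator in $\mathcal U_\ell$.

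**Lemma 5.** Let $0<\delta\le1$ and suppose $n=\lfloor K\delta^{-1/\alpha_\ell}/15\rfloor\ge1$. If layer $\ell$ shatters $m$ cells at width $\delta/n$, then layer $\ell+1$ shatters $nm$ cells at width $\delta$.

*Proof.* Cut a slab of width $\delta$ into $n$ equal slabs. A union of their cells has indicator $u=u_1+\dots+u_n$ with $u_j\in\mathcal U_\ell$. The function $h=(2u-1)/(2n+1)$ lies in $\overline{\rm co}\,\mathcal U_\ell$, and $|h|\ge1/(3n)$. Since $\delta\le(K/(15n))^{\alpha_\ell}$, Lemma 4 applies. ∎

To iterate, suppose $a_k\ge1$ and $\delta\le c$. Define widths downwards from the last layer by

$$\delta_L=\delta,\qquad n_\ell=\lfloor K\delta_{\ell+1}^{-1/\alpha_\ell}/15\rfloor,\qquad\delta_\ell=\delta_{\ell+1}/n_\ell\qquad(k\le\ell<L). \tag{11}$$

For these $\ell$ we have $\rho_\ell=1+a_\ell$, and therefore

$$n_\ell A_\ell\delta_\ell^{-a_\ell}=A_\ell n_\ell^{\rho_\ell}\delta_{\ell+1}^{-a_\ell}\ge cA_{\ell+1}\delta_{\ell+1}^{-a_{\ell+1}}. \tag{12}$$

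Consequently, if for some $G>0$ layer $k$ shatters at least $GA_k\delta_k^{-a_k}$ cells at width $\delta_k$, then layer $L$ shatters at least $cGA\delta^{-a_L}$ cells at width $\delta$.

**Lemma 6.** Let $Q_1,\dots,Q_m$ be disjoint sets of probability $p$. Suppose that all the functions $f_0+b\sum_j\sigma_j1_{Q_j}$, $\sigma\in\{0,1\}^m$, lie in $\mathcal F_L$ and are bounded by $1/2$ in absolute value. If $Npb^2\le1$, then $R_N(P)\ge cmpb^2$.

*Proof.* Let $Y\in\{-1,1\}$ have the given conditional mean. If two vectors $\sigma$ differ in one place, the Kullback–Leibler divergence between their sample laws is at most $4Npb^2/3$. Their total variation distance is thus at most $\sqrt{2/3}$. On each cell, any estimator then has expected squared error at least $(1-\sqrt{2/3})pb^2/8$, averaged over $\sigma$. Sum over the cells. This is Assouad's argument [22]. ∎

### F. Estimation in High Dimension

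Let $r$ be the largest $\ell\le L$ with $a_\ell\le1$. Take positive integers $M_1,\dots,M_r$, to be chosen below, and put $k_\ell=\lceil3\log_2M_\ell\rceil+1$.

Choose vectors $\zeta_\ell(1),\dots,\zeta_\ell(M_\ell)\in\{0,1\}^{k_\ell}$ such that any four or fewer are linearly independent modulo 2. This can be done greedily, since each new vector must avoid at most $M_\ell^3$ sums of earlier ones.

Let $D=\lfloor d/2\rfloor$, and assume

$$2\Big(1+\sum_{\ell\le r}k_\ell\Big)+1\le\kappa\le d \tag{13}$$

for a number $\kappa$. Let the last $d-1$ coordinates of $X$ be

$$Z=(\mathbf e_i,\zeta_1(z_1),\dots,\zeta_r(z_r),0,\dots,0),$$

where $\mathbf e_i$ is a standard basis vector of $\mathbb R^D$. The indices $i\in\{1,\dots,D\}$ and $z_\ell\in\{1,\dots,M_\ell\}$ are uniform, and they and the first coordinate of $X$ are independent. This defines $P$.

A *parity* is a function $\chi=(-1)^{\xi\cdot Z}$ with $\xi\in\{0,1\}^{d-1}$. Products of parities are parities, and so is every $\pm1$-valued function of $i$. With $k=1+\sum k_\ell$, the integer $\xi\cdot Z$ lies in $[0,k]$, and

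$$\chi=1+2\sum_{j=1}^k(-1)^j\phi(\xi\cdot Z-j+1/2).$$

Thus $\chi/\kappa\in\overline{\rm co}\,\mathcal U_1$. Put $\gamma_\ell=1/(\kappa\sqrt{3M_\ell})$.

Orthogonal sign patterns are a familiar tool for one layer of votes [1]. In the next lemma, carrying an arbitrary parity through the induction lets us repeat their gain in each layer.

**Lemma 7.** Let $S$ be a slab of width $\eta$, where $\eta\le(K\gamma_\ell/5)^{\alpha_\ell}$ for all $\ell\le\min\{r,L-1\}$. Let $\ell\le r$, let $\sigma$ be any $\pm1$-valued function of $(i,z_1,\dots,z_\ell)$, and let $\chi$ be any parity.

i. If $\ell=1$, then $\gamma_1\sigma\chi\in\overline{\rm co}\,\mathcal U_1$. If $\ell\ge2$, then $\gamma_\ell\sigma\chi1_S\in\overline{\rm co}\,\mathcal U_\ell$.

ii. If $\ell<L$, then $1_S\phi(\sigma\chi)\in\mathcal U_{\ell+1}$.

*Proof.* Write $y=(i,z_1,\dots,z_{\ell-1})$, $z=z_\ell$ and $M=M_\ell$. We claim that

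$$\sigma(y,z)/\sqrt{3M}\in{\rm conv}\{\sigma'(y)\chi'(z)\}, \tag{14}$$

where $\sigma'$ ranges over $\pm1$-valued functions and $\chi'$ over parities of the block $\zeta_\ell(z)$.

For a uniformly random $\chi'$, the values $\chi'(z)$ are four-wise independent signs. Given a real array $\psi(y,z)$, the sums $V_y=\sum_z\psi(y,z)\chi'(z)$ therefore satisfy $EV_y^4\le3(EV_y^2)^2$. By the Hölder and Cauchy–Schwarz inequalities,

$$E|V_y|\ge(EV_y^2/3)^{1/2}\ge\sum_z|\psi(y,z)|/\sqrt{3M}.$$

Hence

$$\max_{\sigma',\chi'}\sum_{y,z}\psi\sigma'\chi'=\max_{\chi'}\sum_y|V_y|\ge\sum_{y,z}\psi\sigma/\sqrt{3M}.$$

No linear functional separates the point in (14) from the convex hull, which proves the claim.

For $\ell=1$, each $\sigma'\chi'\chi$ is a parity, so (14) gives part i. At each layer, part i implies part ii by Lemma 4, because the function in part i has absolute value $\gamma_\ell$ on $S$.

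For $\ell\ge2$, part ii at layer $\ell-1$, applied with the parity $\chi'\chi$, gives $\sigma'\chi'\chi1_S=2u-1_S$ with $u\in\mathcal U_\ell$. This function lies in $4\,\overline{\rm co}\,\mathcal U_\ell$, since $1_S$ is a difference of two half-space indicators. As $\kappa\ge4$, (14) gives part i at layer $\ell$. ∎

*Proof of Theorem 2.* Put $\theta=\min\{1,dA/N\}^{1/\rho}$. We may assume $K\le N$, because replacing a larger $K$ by $N$ can only shrink the class and leaves $\theta$ unchanged. Let $\kappa=C_0\ln N$ and $\omega=1$, and let $\beta$ be a large constant.

- If $r<L$, set $\delta=\theta\kappa^{-\beta}$ and take $\eta=\delta_{r+1}$ from (11).
- If $r=L$, set $M_L=\lceil1/\theta\rceil$. Take $\eta=\kappa^{-\beta}$ if $L\ge2$, and $\eta=1$ if $L=1$.

For $\ell\le j:=\min\{r,L-1\}$, set

$$M_\ell=\big\lfloor K^2\eta^{-2/\alpha_\ell}/(75\kappa^2)\big\rfloor.$$

These integers are positive when $\beta$ and $N$ are large. They satisfy the hypothesis of Lemma 7. Since $\rho_\ell=2$ for $\ell\le r$,

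$$D\prod_{\ell\le j}M_\ell\ge c\,\kappa^{-2j}dA_{j+1}\eta^{-a_{j+1}}. \tag{15}$$

We fix $\beta$ first. As long as $\kappa\le N$, every $M_\ell$ is at most $N^C$, with $C$ independent of $C_0$. We can therefore choose $C_0$ so that the first inequality in (13) holds. The hypotheses on $N$ and $d$ then ensure $\kappa\le\min\{N,d\}$.

Suppose $r<L$, so that $\rho=1+a_L$. Take as cells the parts of a slab on which $(i,z_1,\dots,z_r)$ is constant. By Lemma 7(ii), layer $r+1$ shatters these cells at width $\eta$. By (15) and (12), layer $L$ shatters $m\ge c\kappa^{-2L}dA\delta^{-a_L}$ cells at width $\delta$. Each has probability $p=\delta/m$, and

$$Np\le C\kappa^{2L}\frac{N\delta^\rho}{dA}\le C\kappa^{2L-\beta\rho}\le1.$$

Lemma 6 with $f_0=0$ and $b=1/2$ gives $R_N(P)\ge c\theta\kappa^{-\beta}$.

Suppose $r=L$, so that $\rho=2$. By Lemma 7(i), $\mathcal F_L$ contains every function $\gamma_L\sigma1_S$. By (15), there are $m\ge c\kappa^{2-2L}dA/\theta$ cells, each of probability $p=\eta/m$. Take $f_0=-\gamma_L1_S$ and $b=2\gamma_L$, so that $b^2$ is of order $\theta/\kappa^2$. Then

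$$Npb^2\le C\eta\kappa^{2L-4}\frac{N\theta^2}{dA}\le C\eta\kappa^{2L-4}\le1.$$

Lemma 6 gives $R_N(P)\ge c\theta\kappa^{-\beta-2}$. ∎

### G. Estimation in Fixed Dimension

*Proof of Theorem 3.* Constants may now depend on $d$ and $K$. Start the recursion (3) at layer two with

$$a_2=\frac{2d}{(d+1)\alpha_1}\ge1.$$

It then yields $\rho_L=1+a_L=\rho_*$. The inductive steps (8) and (12) are unchanged, so the main task is to establish this exponent at layer two.

*Upper bounds.* We use the following theorem of Matoušek [18]; see [14] for the connection with uniform approximation by networks. Let $d\ge2$. If a finite set system has $O(m^d)$ traces on every $m$ elements, then some subset of $O(t^{-2d/(d+1)})$ elements reproduces the relative size of every set to within $t$.

Let $\phi(g)\in\mathcal U_2$ with $g$ as in (1), and let $t=\delta^{1/\alpha_1}/K$. Choose a finite combination $g'$ of half-space indicators, with rational coefficients of absolute sum at most one, such that $\|g-g'\|_1\le\delta t$. Its terms of each sign form a multiple of an average over a finite list of half-spaces.

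Each $x$ selects the members of the list that contain it. These subsets have $O(m^d)$ traces on any $m$ members, by the bound on the faces of a hyperplane arrangement. The theorem gives $\tilde g$ with $O(t^{-2d/(d+1)})$ terms and $|\tilde g-g'|\le t$ everywhere. For $d=1$, the same conclusion follows by taking quantiles separately for each orientation and sign. Now

$$P(\phi(\tilde g)\ne\phi(g))\le P(|g|\le2t)+P(|g-g'|>t)\le(2^{\alpha_1}+1)\delta.$$

Thus Lemma 3 holds with the new exponents. The upper bound in part ii follows from (9) and (10) with $h=f$. The upper bound in part i then follows from (5).

*Lower bound on the risk.* Fix a smooth function $B$, compactly supported in $(0,1)^d$, with range $[0,1]$ and with $1/2$ as a regular value. Let $\omega$ be the volume of $\{B>1/2\}$. For an integer $q\ge1$ and bits $\sigma_j$, put

$$H(y)=\sum_{j\in\{0,\dots,q-1\}^d}\sigma_jB(qy-j).$$

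Within the unit cube, $\{|H-1/2|\le s\}$ has volume at most $Cs$ for every $s>0$.

We bound the variation of $H$ by the Radon transform argument of [16]. The summands have disjoint supports, so $\int|\xi|^{2k}|\hat H(\xi)|^2d\xi\le Cq^{2k}$ for $k=0$ and $k=d+1$. By Cauchy–Schwarz, $\int|\xi|^{d+1}|\hat H(\xi)|^2d\xi\le Cq^{d+1}$. Fourier inversion in polar coordinates gives

$$H(y)=\int_{S^{d-1}}H_w(w\cdot y)\,dw,\qquad H_w(s)=\frac1{2(2\pi)^d}\int_{\mathbb R}|\tau|^{d-1}\hat H(\tau w)e^{i\tau s}\,d\tau.$$

By Plancherel's theorem,

$$\int_{S^{d-1}}\int_{\mathbb R}|H_w'(s)|^2\,ds\,dw=C\int|\xi|^{d+1}|\hat H(\xi)|^2d\xi\le Cq^{d+1}.$$

On the unit cube,

$$H(y)-\tfrac12=c_0+\int_{S^{d-1}}\int_{-\sqrt d}^{\sqrt d}H_w'(s)\phi(w\cdot y-s)\,ds\,dw.$$

By Cauchy–Schwarz, this mixture has total mass at most $Cq^{(d+1)/2}$. Evaluation at one point gives the same bound for $|c_0|$. So on the cube, $(H-1/2)/V$ is a signed mixture of half-space indicators of mass at most one, where $V=Cq^{(d+1)/2}$.

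Let $S$ be a slab of width $\eta$, and let $\Lambda$ map $S\cap[0,1]^d$ affinely onto the cube. Affine maps preserve half-spaces. Composing the mixture with $\Lambda$ therefore gives $h\in\overline{\rm co}\,\mathcal U_1$ that equals $(H\circ\Lambda-1/2)/V$ on $S$. Since $\alpha_1\le1$,

$$P(S\cap\{|h|\le t\})\le\eta\min\{1,CVt\}\le\eta(CVt)^{\alpha_1}.$$

For small $\eta$, Lemma 4 applies with $q=\lfloor c\eta^{-2/((d+1)\alpha_1)}\rfloor$. The sets $\{B(q\Lambda x-j)>1/2\}$ show that layer two shatters $q^d\ge c\eta^{-a_2}$ cells at width $\eta$.

By (12), layer $L$ shatters $m\ge c\delta^{-a_L}$ cells at each small width $\delta$. Each has probability $p=\omega\delta/m\le C\delta^{\rho_*}$. Lemma 6 with $f_0=0$, $b=1/2$ and $\delta=cN^{-1/\rho_*}$ completes part i.

*Lower bound on the size.* We compare the two risk bounds, as in [21]. Suppose that every $f\in\mathcal F_L$ is within squared error $\delta$ of a network of size at most $T$. Take $N=\lfloor c\delta^{-\rho_*}\rfloor$, with $c$ small enough that $R_N(P)\ge4\delta$. Either $T>N$, or (5) gives

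$$4\delta\le2\delta+CT\ln N/N.$$

In both cases $T\ge c\,\delta^{1-\rho_*}/\ln(1/\delta)$. ∎

## III. Conclusions

Under the margin condition (1), the recursion (3) determines the statistical cost of each hidden step layer, up to logarithmic factors, for the worst design in dimension at least $C\ln N$. While $\sum_\ell1/\alpha_\ell\le1/2$, additional layers cost only powers of $K$. Beyond that point the exponent falls with every layer, because a unit can join many earlier units, each of which is intricate on its own thin slab. With linear margins, the optimal dimension-free exponent for two hidden layers is $1/3$. It lies strictly between the one-layer exponent and the exponent obtained in [5].

Three matters are not settled here: the exact logarithmic factors, the fixed-dimensional rate when $\alpha_1>1$, and efficient computation of the estimators.
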